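\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\argmin}{\mathop{\arg\min}}

\title{Normalized online learning with one telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the scale invariant regret bound of Ross,
Mineiro and Langford, for the same algorithm and with the same
constants. The Cauchy--Schwarz inequality in the plane removes the
gradients from the problem, leaving a scalar recursion which is solved
by a quadratic. This has two benefits: neither summation by parts nor
the usual lemma on adaptive learning rates is needed, and a second
solution of the recursion improves the dependence on the ratio of
feature scales from quadratic to linear.
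\end{abstract}

\section{Introduction}

The units in which a feature is recorded should not affect what a
learner predicts. A batch learner can arrange this by rescaling its
data, while an online learner must discover the scales as it goes.
Ross, Mineiro and Langford~\cite{RML13} showed that tracking the
largest magnitude of each feature is enough. Their main result
(theorem 2 there and here) is a regret bound which is free of units.
The price of discovering scales online is expressed through
$\Delta_i$, the ratio of the largest magnitude of feature $i$ to its
first non-zero magnitude. We are interested in how little is needed to
prove this bound.

\subsection{Analyses of Adaptive Updates}

Adaptive gradient methods~\cite{MS10,DHS11} are usually analyzed in
the manner of Zinkevich~\cite{Z03}. For gradients $g_t$ and
conditioners $A_t$, expanding a squared distance and summing by parts
gives
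\begin{displaymath}
2R_T \leq \sum_{t=1}^T (w_t-w^*)^\top (A_t-A_{t-1})(w_t-w^*)
 + \sum_{t=1}^T g_t^\top A_t^{-1} g_t ,
\end{displaymath}
where $A_0=0$. Each sum then requires its own argument. The first is
handled with a diameter bound, and the second with the inequality
\begin{equation}\label{eq:sum}
\sum_{t=1}^T \frac{g_{ti}^2}{\sqrt{\sum_{s\leq t} g_{si}^2}}
\leq 2\sqrt{\sum_{t=1}^T g_{ti}^2}
\end{equation}
of Auer, Cesa-Bianchi and Gentile~\cite{ACG02}. This is the route
of~\cite{RML13}, and of~\cite{SM10} before it. Gupta, Koren and
Singer~\cite{GKS17} simplified the treatment of adaptive conditioners
by bounding the second sum with the be-the-leader lemma. The most
compact presentations we know of, for example~\cite[section 4.2]{O19}
and~\cite[appendix E.3]{OW26}, still form both sums and bound them
separately.

Later work on scale invariance~\cite{OCC15,K17,KKW19,MK20} reduces or
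removes the dependence on $\Delta_i$. These results concern other
algorithms, so they do not give the theorem of~\cite{RML13}.

Potential functions are a standard tool for gradient
methods~\cite{BG19}. Closest in spirit to our argument is the
Burkholder method of Foster, Rakhlin and Sridharan~\cite{FRS18}, which
gives adaptive bounds from a function of the sum of the gradients and
their root sum of squares. Related pathwise inequalities appear
in~\cite{BS15}. In the Burkholder method the potential determines the
algorithm, whereas here the algorithm is given and includes a
projection which couples the coordinates.

\subsection{Contributions}

We bound the regret of each coordinate by a product $G_tP_t$, where
$G_t$ is the root sum of squared gradients. Since $G_t$ is the length
of the vector $(G_{t-1},g_t)$, any reals $P$ and $\delta$ satisfy
\begin{equation}\label{eq:cs}
G_{t-1}P+g_t\delta \leq G_t\sqrt{P^2+\delta^2}.
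\end{equation}
This makes $G_t$ a common factor of everything that happens in round
$t$, and what remains is a recursion for the multiplier $P_t$ in which
no gradient appears. The two sums above are never formed,
inequality~\eqref{eq:sum} is not used, and the analysis never divides
by $G_t$. From the usual argument we keep the optimality condition for
a projection, the squared distance to the comparator, and the tangent
line bound for a square root.

We then solve the recursion a second time, replacing the factor
$1+6\Delta_i+\Delta_i^2$ of~\cite{RML13} by $9\Delta_i-2+1/\Delta_i$.
The latter is never larger, and linear growth is the best possible for
this algorithm. To our knowledge, this improvement and this use
of~\eqref{eq:cs} are new.

\section{Notation}

Features are indexed by $i\in 1:d$ and rounds by $t\in 1:T$. The input
is $x_t$, the weight vector is $w_t$, and the gradient of the loss is
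$g_t$. We write
\begin{displaymath}
m_{ti}=\max_{s\leq t}|x_{si}|, \qquad
G_{ti}=\sqrt{\sum_{s\leq t}g_{si}^2}, \qquad m_{0i}=G_{0i}=0 .
\end{displaymath}
Features which are always zero play no role and are discarded. For the
others, $b_i$ is the first non-zero value of $|x_{ti}|$, and
$\Delta_i=m_{Ti}/b_i$.

\section{The algorithm}

Algorithm~\ref{alg:main} is the update to which theorem 2
of~\cite{RML13} applies. In the notation of that paper,
$S^{(t)}_{ii}=m_{ti}^{-2}$ and step 2(d) is the projection
$\Pi^{A_t}_{S^{(t)},C,1}$.

\begin{algorithm}
\caption{\label{alg:main}Projected normalized update (output bound
$C>0$, learning rate $\eta>0$)}
\begin{enumerate}
\item Start from $w_1=0$.
\item In each round $t$,
\begin{enumerate}
\item Receive $x_t$, predict $w_t^\top x_t$, and compute $g_t$.
\item Let $A_t$ be diagonal with $A_{t,ii}=G_{ti}m_{ti}/(C\eta)$.
\item Let $K_t=\{w : \sum_i m_{ti}|w_i|\leq C\}$ and
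$v=w_t-A_t^{-1}g_t$.
\item Choose $w_{t+1}\in\argmin_{w\in K_t}(w-v)^\top A_t(w-v)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

If $A_{t,ii}=0$ then $g_{ti}=0$, and we read $0/0$ as $0$. A feature
which has not yet been non-zero enters neither the objective nor the
constraint of step 2(d), and its weight stays at $0$. Other ties may
be broken arbitrarily. Up to a factor of two and an additive constant,
the objective in step 2(d) is
\begin{equation}\label{eq:prox}
g_t^\top w+\tfrac12 (w-w_t)^\top A_t(w-w_t).
\end{equation}

\section{The Adversarial Setting}

An adversary picks arbitrary inputs $x_t$ and labels $y_t$. The loss
in round $t$ is $\ell_t(w)=\ell(w^\top x_t,y_t)$, where $\ell$ is
convex in its first argument, and $g_t$ is $x_t$ times a subgradient
of $\ell(\cdot,y_t)$ at the prediction.

As in the analysis of~\cite{RML13}, the learner competes with all
predictors whose output is bounded by $C$ on the box
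$\prod_i[-m_{Ti},m_{Ti}]$ enclosing the inputs. These form the set
$K_T$, so the regret is
\begin{displaymath}
R_T=\sum_{t=1}^T\bigl(\ell_t(w_t)-\ell_t(w^*)\bigr),
\qquad w^*\in\argmin_{w\in K_T}\sum_{t=1}^T\ell_t(w).
\end{displaymath}

It is convenient to describe the scales by the radii
$r_{ti}=C/\max(m_{ti},b_i)$ for $t\in 0:T$. These are positive and
non-increasing in $t$, with $r_{Ti}=C/m_{Ti}$ and
$r_{0i}=\Delta_i r_{Ti}$. The convex sets $K_t$ shrink with time, and
the definitions give
\begin{equation}\label{eq:facts}
w^*\in K_t,\qquad A_{t,ii}=\frac{G_{ti}}{\eta r_{ti}},\qquad
|w_{t+1,i}|\leq r_{ti},\qquad |w^*_i|\leq r_{Ti}.
\end{equation}
Before feature $i$ appears, the middle two statements hold because
$A_{t,ii}$, $G_{ti}$ and $w_{t+1,i}$ are all zero.

\section{Analysis}

We first remove the gradients, and then choose multipliers for the
transductive and streaming settings. Proofs are collected in the
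appendix. Write
\begin{displaymath}
e_t=w_{t+1}-w^*, \qquad \delta_t=w_t-w_{t+1}=e_{t-1}-e_t
\end{displaymath}
for the error after round $t$ and the step taken in round $t$.

\begin{lemma}\label{lem:main}
If real numbers $P_{ti}$ satisfy
\begin{equation}\label{eq:rec}
P_{ti}\geq\sqrt{P_{t-1,i}^2+\delta_{ti}^2}
 +\frac{\delta_{ti}e_{ti}}{\eta r_{ti}}
\end{equation}
for all $i\in 1:d$ and $t\in 1:T$, then
$R_T\leq\sum_{i=1}^d G_{Ti}P_{Ti}$.
\end{lemma}

\subsection{Choice of Multiplier}

Consider one coordinate with a constant radius $r$. As long as
$P\geq\eta r$, the recursion asks $P$ to rise by no more than
$e^2/(2\eta r)$ falls. It is therefore enough to hold
$P+e^2/(2\eta r)$ constant, at a level which keeps $P$ above $\eta r$.
For shrinking radii the corresponding choice is
\begin{equation}\label{eq:P}
P_t=\eta r_0+\frac{(r_0+r_T)^2-e_t^2}{2\eta r_t}.
\end{equation}
This gives both theorems of~\cite{RML13}.

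\subsubsection{Transductive Case}

When the inputs are available in advance, their scales can be
summarized by a fixed positive diagonal matrix $S$.

\begin{theorem}[\cite{RML13}]\label{thm:trans}
Let $q\in[1,\infty]$. In algorithm~\ref{alg:main} and in the
definition of regret, replace every $K_t$ by
$\{w:\|S^{-1/2}w\|_q\leq C\}$, and use
$A_{t,ii}=G_{ti}/(C\eta\sqrt{S_{ii}})$ with $\eta=\sqrt2$. Then
\begin{displaymath}
R_T\leq 2\sqrt2\,C\sum_{i=1}^d\sqrt{S_{ii}\sum_{t=1}^T g_{ti}^2}.
\end{displaymath}
\end{theorem}

\subsubsection{Streaming Case}

When the scales are discovered online, we obtain the main theorem.

\begin{theorem}[\cite{RML13}]\label{thm:stream}
Algorithm~\ref{alg:main} with $\eta=\sqrt2$ satisfies
\begin{displaymath}
R_T\leq C\sum_{i=1}^d
\frac{\sqrt{\sum_{t=1}^T g_{ti}^2}}{\max_{t\in 1:T}|x_{ti}|}
\left(\frac{1+6\Delta_i+\Delta_i^2}{2\sqrt2}\right).
\end{displaymath}
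\end{theorem}

Its entire proof is in sections~\ref{app:lem} and~\ref{app:thm}, and
does not depend on the refinement which follows.

\subsection{Linear Dependence on the Scale Ratio}

The term $\Delta_i^2$ arises because~\eqref{eq:P} allows for an error
as large as the first radius while dividing by the last. The
projection rules this out, and a multiplier which follows the current
radius does better.

\begin{theorem}\label{thm:linear}
Algorithm~\ref{alg:main} with $\eta=\sqrt2$ satisfies
\begin{displaymath}
R_T\leq C\sum_{i=1}^d
\frac{\sqrt{\sum_{t=1}^T g_{ti}^2}}{\max_{t\in 1:T}|x_{ti}|}
\left(\frac{9\Delta_i-2+1/\Delta_i}{2\sqrt2}\right).
\end{displaymath}
\end{theorem}

The new factor is strictly smaller whenever $\Delta_i>1$, since
\begin{displaymath}
(1+6\Delta+\Delta^2)-(9\Delta-2+1/\Delta)=(\Delta-1)^3/\Delta .
\end{displaymath}

Linear growth cannot be avoided by this algorithm. Take $d=1$, the
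loss $\ell(\hat y,y)=-y\hat y$, and the two examples $(x,y)=(1,1)$ and
$(\Delta,-1)$ with $\Delta\geq1$. Then $w_2=C$, so the learner loses
$C\Delta$ while the predictor $0$ loses nothing. As
$G_2/m_2\leq\sqrt2$, no factor below $\Delta/\sqrt2$ can stand in the
parentheses of theorem~\ref{thm:linear}.

\section{Summary}

The regret of the projected normalized update is controlled by a
scalar recursion which involves only the weights and their radii. One
quadratic solution recovers the transductive and streaming bounds of
Ross, Mineiro and Langford exactly. Another shows that the worst case
cost of discovering scales online with this update is linear in the
scale ratio.

\section{Appendix (Proofs)}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lem}

\begin{proof}
The point $w_{t+1}$ minimizes~\eqref{eq:prox} over a convex set
containing $w^*$, so the derivative there in the direction
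$w^*-w_{t+1}=-e_t$ is non-negative. That is,
$g_t^\top e_t\leq\delta_t^\top A_te_t$. By convexity of the loss,
\begin{displaymath}
\ell_t(w_t)-\ell_t(w^*)\leq g_t^\top(\delta_t+e_t)
\leq\sum_{i=1}^d\left(g_{ti}\delta_{ti}
 +G_{ti}\frac{\delta_{ti}e_{ti}}{\eta r_{ti}}\right).
\end{displaymath}
By Cauchy--Schwarz~\eqref{eq:cs} and then~\eqref{eq:rec}, the $i$th
term is at most $G_{ti}P_{ti}-G_{t-1,i}P_{t-1,i}$. The sum over $t$
telescopes, and $G_{0i}=0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:trans}
and~\ref{thm:stream}}\label{app:thm}

\begin{proof}
Fix a coordinate, drop its index, and define $P_t$ by~\eqref{eq:P}.
The numerator there is non-negative by~\eqref{eq:facts}, so
$P_{t-1}\geq\eta r_0\geq\eta r_t$. Using
$\sqrt{P^2+\delta^2}\leq P+\delta^2/(2P)$,
\begin{displaymath}
\sqrt{P_{t-1}^2+\delta_t^2}+\frac{\delta_te_t}{\eta r_t}
\leq P_{t-1}+\frac{\delta_t^2+2\delta_te_t}{2\eta r_t}
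= P_{t-1}+\frac{e_{t-1}^2-e_t^2}{2\eta r_t}\leq P_t ,
\end{displaymath}
where the last step replaces $r_{t-1}$ by $r_t\leq r_{t-1}$ in the
denominator of $P_{t-1}$. Thus lemma~\ref{lem:main} applies. With
$\eta=\sqrt2$ and $r_0=\Delta r_T$,
\begin{displaymath}
P_T\leq\eta r_0+\frac{(r_0+r_T)^2}{2\eta r_T}
= r_T\,\frac{1+6\Delta+\Delta^2}{2\sqrt2}.
\end{displaymath}
Substituting $r_T=C/m_T$ gives theorem~\ref{thm:stream}. In the
setting of theorem~\ref{thm:trans}, \eqref{eq:facts} holds with the
constant radii $r_{ti}=C\sqrt{S_{ii}}$, so the same argument applies
with $\Delta=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Again fix a coordinate. The function
$h(r)=8r+(r+r_T)^2/r=9r+2r_T+r_T^2/r$ is increasing for $r\geq r_T$.
Define $P_t$ by
\begin{displaymath}
2\eta P_t=h(r_0)-4r_t-e_t^2/r_t .
\end{displaymath}
Since $|e_t|\leq r_t+r_T$, we have
$h(r_0)\geq h(r_t)\geq 8r_t+e_t^2/r_t$. As $\eta^2=2$, this gives
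$P_t\geq\eta r_t$ for all $t\in 0:T$, and therefore
\begin{equation}\label{eq:tangent}
\sqrt{P_{t-1}^2+\delta_t^2}\leq P_{t-1}+\frac{\delta_t^2}{2\eta r_{t-1}} .
\end{equation}
Next let
\begin{displaymath}
z=e_t^2+2\delta_te_t=e_{t-1}^2-\delta_t^2=(w_t-w^*)^2-(w_t-w_{t+1})^2 .
\end{displaymath}
With $w^*$ and $w_{t+1}$ held fixed in $[-r_t,r_t]$, the last
expression is affine in $w_t\in[-r_{t-1},r_{t-1}]$. It is largest at
an endpoint, so
\begin{displaymath}
z\leq(r_{t-1}+r_t)^2-(r_{t-1}-r_t)^2=4r_{t-1}r_t .
\end{displaymath}
Consequently
\begin{align*}
2\eta(P_t-P_{t-1})-\frac{\delta_t^2}{r_{t-1}}-\frac{2\delta_te_t}{r_t}
&=4(r_{t-1}-r_t)+\frac{z}{r_{t-1}}-\frac{z}{r_t}\\
&=(r_{t-1}-r_t)\left(4-\frac{z}{r_{t-1}r_t}\right)\geq0 .
\end{align*}
Together with~\eqref{eq:tangent} this verifies~\eqref{eq:rec}. The
theorem follows from lemma~\ref{lem:main} and
$2\eta P_T\leq h(r_0)-4r_T=r_T(9\Delta-2+1/\Delta)$.
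\end{proof}

\end{document}
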